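# Intersection Formulae in Banach Spaces by a Single Minimization

Claude

*Autonomous unpublished manuscript*

We give a short proof of Jourani's intersection formula for the approximate subdifferential of distance functions. It concerns two closed subsets of a Banach space which, at a common point, are either strongly independent, or independent with one of them compactly epi-Lipschitzian. The proof applies Ekeland's principle and the sum rule for Lipschitz functions once each, and needs no metric regularity estimate. The same lemmas recover Jourani's estimate for marginal functions under his semicontinuity, stability and independence hypotheses.

## 1. Introduction

Let $C_1$ and $C_2$ be closed subsets of a Banach space $X$, let $x_0\in C_1\cap C_2$, and let $\partial$ be Ioffe's approximate subdifferential. This paper is about the existence of $k>0$ such that

$$\partial d(x_0,C_1\cap C_2)\subset k\,[\partial d(x_0,C_1)+\partial d(x_0,C_2)]. \tag{1.1}$$

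Ioffe [8] proves (1.1) for independent sets, one of which is epi-Lipschitzian. Jourani and Thibault [12] allow that set to be compactly epi-Lipschitzian. Clarke and Raïssi [3] use a stronger independence condition, in a Hilbert space and with $C_1$ compact. Jourani's intersection theorem [10, Theorem 4.4] covers both kinds of hypothesis in every Banach space, with no compactness in the strongly independent case.

The proof in [10] has two stages. A variational argument first establishes metric regularity, and hence the local inequality

$$d(x,C_1\cap C_2)\le k\,[d(x,C_1)+d(x,C_2)]. \tag{1.2}$$

A second argument turns (1.2) into (1.1). Later treatments also pass through (1.2); see Ioffe [9], Penot [15] and, in Asplund spaces, Ngai and Théra [14] and Wei, Théra and Yao [16].

Our purpose is to prove the full theorem in one stage. We encode a subgradient $x^*\in\partial d(x_0,C_1\cap C_2)$ in a convex $1$-Lipschitz function $\varphi$, and approximately minimize

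$$(k-2)\|u-v\|+\varphi(v)\qquad\text{over }(u,v)\in C_1\times C_2 .$$

We then test the optimality condition by moving $u$ onto $v$ and by translating $u$ and $v$ together. These two tests show both that $u=v$ and that the multipliers decompose $x^*$.

The proof is complete at the end of Section 4. Section 5 is an application. Section 6 compares the argument with earlier ones and identifies what is borrowed.

We write $B$ and $B^*$ for the closed unit balls of a space and its dual, $d(x,S)$ for the distance from $x$ to $S$, and $\mathcal F(X)$ for the family of finite dimensional subspaces of $X$. Products carry the sum norm.

## 2. Preliminaries

For a Lipschitz function $f$ on $X$ and $L\in\mathcal F(X)$, put

$$\partial^-_Lf(x)=\Big\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}\ \text{ for all }h\in L\Big\}.$$

By definition, $x^*\in\partial f(x_0)$ if for every $L\in\mathcal F(X)$ there are nets $x_i\to x_0$ and $x_i^*\xrightarrow{w^*}x^*$ with $x_i^*\in\partial_L^-f(x_i)$. For Lipschitz functions this is the set written $\partial_Af(x_0)=\hat\partial_Gf(x_0)$ in [10].

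Three properties follow directly from the definition.

**(P1)** The graph of $\partial f$ is closed for the norm $\times$ weak-star topology, and $\partial d(x,S)\subset B^*$.

**(P2)** $\partial d((u,v),S_1\times S_2)\subset\partial d(u,S_1)\times\partial d(v,S_2)$. Indeed, the distance to the product is $d(u,S_1)+d(v,S_2)$, and one uses the subspaces $L\times\{0\}$ and $\{0\}\times L$.

**(P3)** If $x^*\in\partial f(x_0)$, $L\in\mathcal F(X)$ and $\varepsilon>0$, there are $x\in x_0+\varepsilon B$ and $r\in\,]0,\varepsilon]$ such that

$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad\text{for all }h\in L\cap rB. \tag{2.1}$$

To see this, choose $x\in x_0+\varepsilon B$ and $y^*\in\partial^-_Lf(x)$ with $\|(y^*-x^*)|_L\|\le\varepsilon/2$. The difference quotients at $x$ are equi-Lipschitz on the compact unit sphere of $L$. So for small $t$ they are at least $\langle y^*,\cdot\rangle-\varepsilon/2$ on that whole sphere (compare [6, Lemma 1]).

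Besides the weak-star compactness of $B^*$, we quote two results.

*Ekeland's principle* [5]. Let $g$ be continuous and bounded below on a closed subset $S$ of a Banach space, let $z_1\in S$ and let $\varepsilon>0$. Then some $z\in S$ satisfies $g(z)+\varepsilon\|z-z_1\|\le g(z_1)$ and minimizes $g+\varepsilon\|\cdot-z\|$ over $S$.

*The Lipschitz sum rule* [7, 8]. If $f$ and $\psi$ are Lipschitz and $\psi$ is convex, then $\partial(f+\psi)(z)\subset\partial f(z)+\partial\psi(z)$, and $\partial\psi(z)$ is the subdifferential of convex analysis.

They enter only through the following standard multiplier rule.

**Lemma 2.1.** *Let $S$ be a closed subset of a Banach space $Z$, and let $z_1\in S$, $k\ge1$ and $0<\varepsilon<1$. Let $\Phi:Z\to\mathbb R$ be convex, $(k-1)$-Lipschitz and bounded below. Then there are $z\in S$ and $z^*\in\partial d(z,S)$ such that $\Phi(z)+\varepsilon\|z-z_1\|\le\Phi(z_1)$ and*

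$$-k\langle z^*,a\rangle\le\Phi(z+a)-\Phi(z)+\varepsilon\|a\|\qquad\text{for all }a\in Z. \tag{2.2}$$

*Proof.* Take $z$ from Ekeland's principle. The convex function $\psi=\Phi+\varepsilon\|\cdot-z\|$ is $k$-Lipschitz and is minimized over $S$ at $z$. Hence $\psi(y)+k\|y-s\|\ge\psi(s)\ge\psi(z)$ for all $y\in Z$ and $s\in S$, so $z$ minimizes $\psi+k\,d(\cdot,S)$ over $Z$. The sum rule gives $z^*\in\partial d(z,S)$ with $-kz^*\in\partial\psi(z)$, which is (2.2). ∎

## 3. Independence Conditions

**Definition 3.1.** Let $x_0\in C_1\cap C_2$.

(a) The sets are *independent* at $x_0$ [8] if $\partial d(x_0,C_1)\cap(-\partial d(x_0,C_2))=\{0\}$.

(b) They are *strongly independent* at $x_0$ [3] if for each $\eta>0$ there are $\delta>0$ and a neighbourhood $V$ of $x_0$ such that $\|u^*\|+\|v^*\|\ge\eta$ implies $\|u^*+v^*\|\ge\delta$ whenever

$$u\in C_1\cap V,\quad v\in C_2\cap V,\quad u^*\in\partial d(u,C_1),\quad v^*\in\partial d(v,C_2). \tag{3.1}$$

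(c) $C_1$ is *compactly epi-Lipschitzian* at $x_0$ [1] if there are a norm-compact set $K$ and $\rho>0$ such that $C_1\cap(x_0+\rho B)+t\rho B\subset C_1-tK$ for $0<t<\rho$.

The two hypotheses of the intersection theorem are used only through one common consequence.

**Lemma 3.2.** *Suppose that*

(i) *$C_1$ and $C_2$ are strongly independent at $x_0$, or*

(ii) *they are independent at $x_0$ and $C_1$ is compactly epi-Lipschitzian at $x_0$.*

*Then there are $\delta\in\,]0,\frac12]$ and a neighbourhood $V$ of $x_0$ such that, whenever* (3.1) *holds,*

$$\|u^*+v^*\|<\delta\ \Longrightarrow\ \|u^*\|<\tfrac12. \tag{3.2}$$

*Proof.* Under (i), take $\eta=\frac12$. Under (ii), let $P$ be a finite $\rho/4$-net of $K$. We claim that

$$\rho\|u^*\|\le\frac\rho4+\max_{p\in P}|\langle u^*,p\rangle|\qquad\text{if }\|u-x_0\|<\frac\rho2\text{ and }u^*\in\partial d(u,C_1). \tag{3.3}$$

Fix $b\in B$, let $L$ be the span of $P\cup\{b\}$, and let $\|x-x_0\|<\rho/2$. For small $t>0$ choose $c\in C_1$ with $\|x-c\|\le d(x,C_1)+t^2$. Then $c\in x_0+\rho B$, so $c+t(\rho b+q)\in C_1$ for some $q\in K$. Hence, for some $p\in P$,

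$$d(x+t(\rho b+p),C_1)\le d(x,C_1)+t^2+t\rho/4 .$$

One $p$ serves for a sequence $t\downarrow0$, so every $y^*\in\partial_L^-d(x,C_1)$ satisfies $\min_{p\in P}\langle y^*,\rho b+p\rangle\le\rho/4$. This inequality passes to weak-star limits, and therefore holds for $u^*$. Taking the supremum over $b$ gives (3.3).

If no $\delta$ and $V$ satisfy (3.2), there are $u_n,v_n\to x_0$, $u_n^*\in\partial d(u_n,C_1)$ and $v_n^*\in\partial d(v_n,C_2)$ with $\|u_n^*+v_n^*\|\to0$ and $\|u_n^*\|\ge\frac12$. By (P1), $(u_n^*)$ has a weak-star cluster point in $\partial d(x_0,C_1)\cap(-\partial d(x_0,C_2))$. By (3.3), $\max_{p\in P}|\langle u_n^*,p\rangle|\ge\rho/4$ for large $n$, so this cluster point is nonzero. This contradicts independence. ∎

## 4. Intersection Formulae

The next lemma builds the function that encodes a subgradient.

**Lemma 4.1.** *Let $x_0\in S\subset X$, $x^*\in\partial d(x_0,S)$, $L\in\mathcal F(X)$ and $0<\varepsilon<1$. There is a convex $1$-Lipschitz function $\varphi$ on $X$ such that*

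(a) *$\inf_S\varphi<0$;*

(b) *$\varphi(v)\ge\|v-x_0\|-5\varepsilon$ for all $v\in X$;*

(c) *if $v\in S$ and $\varphi(v)<0$, then $\varphi(v+a)-\varphi(v)\le-\langle x^*,a\rangle+2\varepsilon\|a\|$ for all sufficiently small $a\in L$.*

*Proof.* Take $x$ and $r$ from (P3) for $f=d(\cdot,S)$, and set

$$\varphi(v)=\min_{h\in L\cap rB}\big\{\|x+h-v\|-\langle x^*,h\rangle+2\varepsilon\|h\|\big\}-d(x,S)-\varepsilon r .$$

The expression in braces is convex in $(v,h)$ and $1$-Lipschitz in $v$, so $\varphi$ is convex and $1$-Lipschitz. The choice $h=0$ gives (a). Each of $\|x-x_0\|$, $\|h\|$, $\langle x^*,h\rangle$, $d(x,S)$ and $\varepsilon r$ is at most $\varepsilon$, which gives (b).

For (c), let $h$ attain the minimum at $v$. Since $\|x+h-v\|\ge d(x+h,S)$, inequality (2.1) yields $0>\varphi(v)\ge\varepsilon\|h\|-\varepsilon r$. Thus $\|h\|<r$. For small $a\in L$ we may therefore use $h+a$ in the minimum defining $\varphi(v+a)$. The first norm is unchanged, and (c) follows. ∎

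**Theorem 4.2** (Jourani [10, Theorem 4.4]). *Let $C_1$ and $C_2$ be closed subsets of a Banach space $X$ which satisfy* (i) *or* (ii) *of Lemma 3.2 at $x_0\in C_1\cap C_2$. Then* (1.1) *holds with $k=3/\delta$, where $\delta$ is given by that lemma.*

*Proof.* Note that $k\ge6$. Let $x^*\in\partial d(x_0,C_1\cap C_2)$. Fix $L\in\mathcal F(X)$ and $\varepsilon\in\,]0,1[$ with $x_0+5\varepsilon B\subset V$. Take $\varphi$ from Lemma 4.1 for $S=C_1\cap C_2$, and choose $c\in C_1\cap C_2$ with $\varphi(c)<0$. Apply Lemma 2.1 on $C_1\times C_2$, starting from $(c,c)$, to

$$\Phi(u,v)=(k-2)\|u-v\|+\varphi(v).$$

We obtain $(u,v)\in C_1\times C_2$ with $\Phi(u,v)<0$, and a multiplier $(u^*,v^*)$ which lies in $\partial d(u,C_1)\times\partial d(v,C_2)$ by (P2). By Lemma 4.1(b), $\|u-v\|+\|v-x_0\|<5\varepsilon$, so $u,v\in V$. In the directions $(a,a)$ and $(v-u,0)$, inequality (2.2) reads

$$-k\langle u^*+v^*,a\rangle\le\varphi(v+a)-\varphi(v)+2\varepsilon\|a\|\qquad\text{for all }a\in X, \tag{4.1}$$

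$$(k-2-\varepsilon)\|v-u\|\le k\langle u^*,v-u\rangle. \tag{4.2}$$

Since $\varphi$ is $1$-Lipschitz, (4.1) gives $\|u^*+v^*\|<3/k=\delta$. By (3.2), $k\|u^*\|<k/2<k-2-\varepsilon$, so (4.2) forces $u=v$.

Hence $v\in C_1\cap C_2$ and $\varphi(v)<0$. Lemma 4.1(c), (4.1) and homogeneity now give

$$\langle x^*-k(u^*+v^*),a\rangle\le4\varepsilon\|a\|\qquad\text{for all }a\in L .$$

Direct the pairs $(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. Along this net $u=v\to x_0$ and $k(u^*+v^*)\xrightarrow{w^*}x^*$. By (P1), a subnet of $(u^*,v^*)$ converges weak-star to a point of $\partial d(x_0,C_1)\times\partial d(x_0,C_2)$. This proves (1.1). ∎

## 5. Marginal Function

Lemmas 2.1 and 4.1 also supply the step from Theorem 4.2 to its principal application. Let $Y$ be a Banach space, $f$ an extended-real-valued function on $X\times Y$, and $F$ a multivalued function from $X$ into $Y$. Put

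$$m(x)=\inf_{y\in F(x)}f(x,y),\qquad M(x)=\{y\in F(x):f(x,y)=m(x)\},$$

and write $N(S,z)=\bigcup_{\lambda>0}\lambda\,\partial d(z,S)$.

**Theorem 5.1** (Jourani [10, Theorem 5.1]). *Let $m(x_0)$ be finite, and assume the following.*

1. *$\operatorname{Gr}F$ is closed, and $f$ is lower semicontinuous around each $(x_0,y_0)$ with $y_0\in F(x_0)$.*
2. *There is a compact set $K\subset Y$ such that $\emptyset\ne M(x)\subset K+p(x)B$ for $x$ near $x_0$, where $p(x)\to0$ as $x\to x_0$.*
3. *For each $y_0\in M(x_0)$, the sets $\operatorname{epi}f$ and $\operatorname{Gr}F\times\mathbb R$, taken in one order or the other, satisfy* (i) *or* (ii) *of Lemma 3.2 at $z_0=(x_0,y_0,m(x_0))$.*

*Then for each $(x^*,\beta)\in N(\operatorname{epi}m,(x_0,m(x_0)))$ there is $y_0\in M(x_0)$ such that*

$$(x^*,0,\beta)\in N(\operatorname{epi}f,z_0)+N(\operatorname{Gr}F,(x_0,y_0))\times\{0\}.$$

The cases $\beta=-1$ and $\beta=0$ are the estimates of [10] for the subdifferential and the singular subdifferential of $m$.

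*Proof.* Let $C$ be the closure of $\operatorname{epi}f\cap(\operatorname{Gr}F\times\mathbb R)$, let $S$ be the closure of $\operatorname{epi}m$, and put $\pi(x,y,s)=(x,s)$. Then $\pi(C)\subset S$. Fix a selection $y(x)\in M(x)$ near $x_0$. By scaling we may assume that $(x^*,\beta)\in\partial d((x_0,m(x_0)),S)$.

For $L\in\mathcal F(X\times\mathbb R)$ and small $\varepsilon$, take $\varphi$ from Lemma 4.1. Choose $(x,s)\in\operatorname{epi}m$ with $\varphi(x,s)<\min\{0,\inf_S\varphi+\varepsilon^2\}$. This point is within $5\varepsilon$ of $(x_0,m(x_0))$. Apply Lemma 2.1 with $k=2$ to $\varphi\circ\pi$ on $C$, starting from $z_1=(x,y(x),s)$. It gives $z\in C$ and $z^*\in\partial d(z,C)$ with $\|z-z_1\|\le\varepsilon$ and $\varphi(\pi z)<0$. By Lemma 4.1(c),

$$\langle(x^*,0,\beta)-2z^*,a\rangle\le3\varepsilon\|a\|\qquad\text{for all }a\in\pi^{-1}(L).$$

By hypothesis 2, $z_1$ and $z$ converge along a subnet to some $z_0=(x_0,y_0,m(x_0))$. By hypothesis 1, $y_0\in F(x_0)$ and $f(x_0,y_0)\le m(x_0)$, so $y_0\in M(x_0)$. By (P1), $(x^*,0,\beta)\in2\,\partial d(z_0,C)$. Theorem 4.2 is local and $\operatorname{epi}f$ is closed near $z_0$, so that theorem and (P2) finish the proof. ∎

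## 6. Comparison of Proofs

Inequality (1.2) compares subgradients only where its two sides agree, as they do on $C_1\cap C_2$. The two-stage proof therefore needs, besides (1.2), a result that moves subgradients of a distance function to points of the set. In [10] this is Ioffe's representation theorem, quoted there as formula (2.1). The sum rule is then used in each of the two stages.

The present proof needs neither (1.2) nor the representation theorem. The point $x$ in Lemma 4.1 may lie outside the set, and a single pair of multipliers yields both $u=v$ and the decomposition of $x^*$. The metric regularity statement [10, Proposition 4.1], which has its own interest, is bypassed and not reproved.

The closest argument known to us that also avoids (1.2) derives the intersection rule from the extremal principle; see Mordukhovich [13, Lemma 3.1 and Theorem 3.4]. It works with Fréchet normals in Asplund spaces, and so does not give Theorem 4.2 in a general Banach space.

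Several ingredients are borrowed. Lemma 2.1 combines Ekeland's principle with Clarke's exact penalization [2, Proposition 2.4.3]. Lemma 3.2 is a shortened form of [10, Propositions 2.2 and 3.2], the first of which is due to Jourani and Thibault [11]. The coupling term $\|u-v\|$ on $C_1\times C_2$ is familiar from transversality theory [4, 9], and infimal convolution with the norm, which underlies $\varphi$, is classical. Our contribution is Lemma 4.1 and its use to merge the two stages into one minimization.
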